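\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\sd}{sd}

\title{Hardness and universality of conditional independence models\\ for local field Gaussians}
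\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Maazouz and Tran asked what conditional independence models of non-degenerate Gaussians over a non-archimedean local field look like in the Bruhat--Tits building, and whether they are easy to fit to data. We give answers in terms of the number of statements, where one statement asserts the mutual conditional independence of any number of variables. Under one statement, maximum likelihood estimation has an explicit solution. Under two, over $\Q_p$, the optimal log-likelihood ratio is NP-hard to approximate within any fixed power of the dimension. Models given by at most two statements are contractible, and a model given by three is not. Models given by four can have infinitely many connected components, and every finite simplicial complex is a retract of one of them.
\end{abstract}

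\section{Introduction}

Let $K$ be a non-archimedean local field, with valuation ring $\Ocal$ and a residue field of $q$ elements. By work of Evans \cite{Eva01}, the non-degenerate Gaussian distributions on $K^d$ are the uniform distributions on lattices. El Maazouz and Tran \cite{EMT19} began the statistical study of these measures. They showed that the maximum likelihood estimate from a dataset $\Xcal$ of full rank is its $\Ocal$-span $L_\Xcal$, and that independence given a fixed set of variables is described by a matroid over the residue field. They also proposed the Bruhat--Tits building $\Bcal_d(K)$ as the parameter space of the theory.

For disjoint $I,J\subset[d]$, let $(J\mid I)$ be the \emph{statement} that the variables $X_j$, $j\in J$, are mutually independent given $X_I$. A set $\Scal$ of statements defines a set of lattices $\Mcal(\Scal)$, its \emph{model}, and a subcomplex $\Bcal(\Scal)$ of the building. The problem that closes Section 4 of \cite{EMT19} asks for the shape of this subcomplex, for one statement and for several, and asks whether such models can be fitted as easily as the unconstrained one. We show that the simple behavior found in \cite{EMT19} breaks down after very few statements. As in that paper, the size of $J$ is not restricted.

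We begin with fitting. Define the \emph{deviance}
\[
\delta(\Xcal,\Scal)=\min\{\log_q[L:L_\Xcal] : L\in\Mcal(\Scal),\ L\supset L_\Xcal\}.
\]
This is the base $q$ log-likelihood, per observation, that is lost by imposing $\Scal$. A \emph{box} is a lattice that is a product of fractional ideals, one for each coordinate.

\begin{theorem}\label{thm:fit}
\begin{enumerate}
\item[(i)] Let $\Scal=\{(J\mid I)\}$ and let $\Xcal$ have full rank. Let $N\subset K^J$ be the lattice of the conditional law of $X_J$ given $X_I$ under $L_\Xcal$, and let $\widehat N$ be the smallest box containing $N$. Then $\delta(\Xcal,\Scal)=\log_q[\widehat N:N]$. For $K=\Q_p$ and integer data, a maximum likelihood estimate can be computed in polynomial time.
\item[(ii)] Fix $K=\Q_p$ and an integer $k\ge2$. Given $d$ linearly independent points $\Xcal\subset\Z^d$ and a set $\Scal$ of two statements, it is NP-hard to distinguish $\delta(\Xcal,\Scal)\le d$ from $\delta(\Xcal,\Scal)\ge d^k$.
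\end{enumerate}
\end{theorem}

The topology stays trivial for one statement longer. The next two theorems hold over every $K$.

\begin{theorem}\label{thm:three}
\begin{enumerate}
\item[(i)] If $\Scal$ has at most two statements, then $\Bcal(\Scal)$ is contractible.
\item[(ii)] If $d=6$ and $\Scal=\{(12\mid34),\,(34\mid56),\,(56\mid12)\}$, then $H_2(\Bcal(\Scal);\Z)\neq0$.
\end{enumerate}
\end{theorem}

Every model contains the boxes, which are the Gaussians with independent coordinates. One might therefore expect every model to be connected. Our main construction shows that this fails, and that the additional components can be arbitrarily complicated.

\begin{theorem}\label{thm:four}
Let $\Delta$ be a nonempty finite simplicial complex with $n$ vertices, and let $\Ncal$ be its set of minimal non-faces. There is a set $\Scal$ of four statements on $d=14+4n+2\sum_{\sigma\in\Ncal}(|\sigma|+1)$ variables with the following properties.
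\begin{enumerate}
\item[(i)] The barycentric subdivision $\sd\Delta$ embeds in $\Bcal(\Scal)$ as a simplicial retract.
\item[(ii)] The connected components that meet this copy of $\sd\Delta$ contain no box, and $\Bcal(\Scal)$ has infinitely many connected components.
\end{enumerate}
\end{theorem}

In particular, four statements suffice to produce any finitely generated abelian group as a direct summand of the homology in any given positive degree. They also produce any finitely presented group as a retract of the fundamental group of a component. We do not claim that a component is homotopy equivalent to $\Delta$.

The work following \cite{EMT19} that is closest to ours concerns the tropicalization of these Gaussians, through the entropy map \cite{EM22} and its relation to tropical flag varieties \cite{ARVY24}. We know of no earlier result on the topology of the models $\Bcal(\Scal)$, or on the complexity of fitting them. For real Gaussians, smoothness and connectedness of conditional independence models are studied in \cite{DX09,BKKR21}, and Boege \cite{Boe22} proves universality theorems in the tradition of Mn\"ev \cite{Mne88}. Those theorems encode polynomial equations, using a growing number of independence and dependence statements. Here we use four independence statements and encode inequalities between valuations. For the hardness of other $p$-adic estimation problems, such as linear regression, see \cite{Mih26}.

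Section \ref{sec:background} translates statements and simplices into the language of lattices. Section \ref{sec:proofs} proves Theorems \ref{thm:fit} and \ref{thm:three}. Section \ref{sec:four} constructs the models of Theorem \ref{thm:four}, and Section \ref{sec:open} lists what remains open.

\section{Background and notations}\label{sec:background}

\subsection{Gaussians and conditional independence}

We fix a uniformizer $\pi$, normalize the absolute value by $|\pi|=q^{-1}$, and write $\norm{\cdot}$ for the maximum norm. All lattices have full rank, and all fractional ideals are nonzero. The Gaussian with lattice $L$ is the normalized Haar measure on $L$. The likelihood of $r$ observations is $\mathrm{vol}(L)^{-r}$ if $L$ contains them, and zero otherwise. So a maximum likelihood estimate in $\Mcal(\Scal)$ is a lattice that attains the deviance.

For a statement $(J\mid I)$, put $V=\{x\in K^d:x_I=0\}$ and
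\[
\rho_{J|I}(L)=\pr_J(L\cap V).
\]
The following is a reformulation of the independence criteria in \cite{Eva01,EMT19}.

\begin{lemma}\label{lem:box}
The Gaussian with lattice $L$ satisfies $(J\mid I)$ if and only if $\rho_{J|I}(L)$ is a box.
\end{lemma}

\begin{proof}
Given $X_I$, the vector $X$ is uniform on a coset of $L\cap V$, so $X_J$ is uniform on a coset of $\rho_{J|I}(L)$. Such a law is a product measure exactly when its support is a product.
\end{proof}

Hence each model contains all boxes, and is invariant under rescaling of the individual coordinates.

\subsection{The Bruhat--Tits building}

The vertices of $\Bcal_d(K)$ are the homothety classes of lattices in $K^d$. Two distinct classes are \emph{adjacent} if they have representatives with $L\subset L'\subset\pi^{-1}L$. The simplices are the sets of pairwise adjacent classes. We let $\Bcal(\Scal)$ be the subcomplex induced on the classes of lattices in $\Mcal(\Scal)$.

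It is convenient to choose one lattice in each class. Suppose that a fractional ideal $\fa(L)$ is attached to each $L\in\Mcal(\Scal)$, is monotone under inclusion, and satisfies $\fa(\pi L)=\pi\fa(L)$. Call $L$ \emph{normalized} if $\fa(L)=\Ocal$.

\begin{lemma}\label{lem:chain}
The normalized representatives of a simplex of $\Bcal(\Scal)$ form a chain $L_0\subset\dots\subset L_m\subset\pi^{-1}L_0$.
\end{lemma}

\begin{proof}
Let $L,L'$ be normalized and adjacent. Then $L\subset\pi^jL'\subset\pi^{-1}L$ for some $j$, and applying $\fa$ gives $j\in\{0,-1\}$. So either $L\subset L'\subset\pi^{-1}L$ or $L'\subset L\subset\pi^{-1}L'$.
\end{proof}

\section{Models with at most three statements}\label{sec:proofs}

\subsection{Maximum likelihood}

\begin{proof}[Proof of Theorem \ref{thm:fit}(i)]
Write $\rho=\rho_{J|I}$, so that $N=\rho(L_\Xcal)$. If $L\supset L_\Xcal$ is in the model, then $\rho(L)\supset\widehat N$, and
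\[
[L:L_\Xcal]\ge[L\cap V:L_\Xcal\cap V]\ge[\rho(L):N]\ge[\widehat N:N].
\]
Conversely, lifting a basis of $N$ to $L_\Xcal\cap V$ gives a linear map $\theta:K^J\to V$ with $\pr_J\theta=\mathrm{id}$ and $\theta(N)\subset L_\Xcal$. The lattice $L=L_\Xcal+\theta(\widehat N)$ has $\rho(L)=\widehat N$, and $L/L_\Xcal$ is a quotient of $\widehat N/N$. So $L$ attains the bound.

For integer data, compute the lower triangular Hermite normal form of their $\Z$-span, with the coordinates in $I$ listed first and those in $J$ next. This takes polynomial time \cite[Chapter 5]{Sch86}. The columns indexed by $J$ lie in $V$ and project to a basis of $N$. They therefore give both $\theta$ and $\widehat N$.
\end{proof}

\begin{example}
Take the points $(1,1,1)$, $(0,1,1)$, $(0,0,p^2)$ in $\Q_p^3$ and the statement $(23\mid1)$. Then $N$ is spanned by $(1,1)$ and $(0,p^2)$, and $\widehat N=\Z_p^2$. The deviance is $2$, and it is attained by $\Z_p^3$.
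\end{example}

With two statements, an enlargement that repairs one statement may break the other. We arrange that this alternation stops early only if a given Boolean formula is satisfiable.

\begin{proof}[Proof of Theorem \ref{thm:fit}(ii)]
Let $\pi=p$. We reduce from 3SAT. Take a formula with $m$ clauses, and call the pairs $o=(j,i)\in[m]\times[3]$ its \emph{occurrences} of literals. A \emph{conflict} is a pair $e=\{o,o'\}$ of occurrences of complementary literals. The formula is satisfiable exactly when one can choose an occurrence in each clause so that no two form a conflict.

\emph{The instance.} Write $K^d=U_1\oplus U_2$ for two coordinate subspaces. The coordinate vectors of $U_1$ are
\[
a,\quad a',\quad t_j\ (j\in[m]),\quad s_e\ (e\text{ a conflict}),\qquad\text{and}\qquad r_{j,2},\ r_{j,3}\ (j\in[m]).
\]
Let $J_1$ index all of them except the $r_{j,i}$. The coordinate vectors of $U_2$ are $c$, $c'$, a vector $b_o$ for each occurrence $o$, and a vector $b_{e,o}$ for each conflict $e$ and each $o\in e$. The first statement says that the coordinates in $J_1$ are independent given those of $U_2$. The second says that the coordinates of $U_2$ are independent given those of $U_1$. So $L$ is in the model exactly when $\pr_{J_1}(L\cap U_1)$ and $L\cap U_2$ are boxes.

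Let $\Lambda_1,\Lambda_2$ be the standard lattices of $U_1,U_2$. The vectors
\[
u_{(j,1)}=t_j,\qquad u_{(j,i)}=t_j+r_{j,i}\ \ (i=2,3),\qquad w_e=s_e+a,\qquad a,\qquad g=a'+\textstyle\sum_jt_j
\]
form a basis of $\Lambda_1$. Define a linear map $\Phi:U_1\to U_2$ by
\[
\Phi u_o=b_o+\sum_{e\ni o}b_{e,o},\qquad \Phi w_e=\sum_{o\in e}b_{e,o},\qquad \Phi a=c+c',\qquad \Phi g=\pi c .
\]
Put $T=d^k$. The dataset consists of the points $y+\Phi y$, for $y$ in the above basis, and of $\pi^T$ times the coordinate vectors of $U_2$. Its entries lie in $\{0,1,p,p^T\}$, so it has polynomial size. Its span is $\pi^TL_0$, where
\[
L_0=\Lambda_2+\{y+\Phi y: y\in\pi^{-T}\Lambda_1\}.
\]
Models are invariant under homothety, so we may compute the deviance with $L_0$.

Let $C$ be a set of occurrences that contains no conflict. Let $N_C\subset U_2$ be the box generated by $\Lambda_2$ and the vectors $\pi^{-1}b_o$ and $\pi^{-1}b_{e,o}$ with $o\in C$. For $y=\sum\lambda_ou_o+\sum\mu_ew_e+\nu a+\kappa g$, the coordinates of $\Phi y$ at $b_o,b_{e,o},c',c$ are $\lambda_o$, $\lambda_o+\mu_e$, $\nu$ and $\nu+\pi\kappa$. Every conflict has a member outside $C$, so
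\begin{equation}\label{eq:preimage}
\Phi^{-1}(N_C)=\Lambda_1+\pi^{-1}\Ocal g+\sum_{o\in C}\pi^{-1}\Ocal u_o .
\end{equation}

\emph{Satisfiable formulas.} Choose $C$ with one occurrence in each clause, and let $L=L_0+N_C$. Then $L\cap U_2=N_C$ is a box, and $L\cap U_1$ is the lattice \eqref{eq:preimage}. The projection of the latter to $J_1$ is generated by $a$, $\pi^{-1}a'$, the $\pi^{-1}t_j$ and the $s_e$, so it is also a box. Thus $\delta\le\log_q[N_C:\Lambda_2]\le d$.

\emph{Unsatisfiable formulas.} Suppose that $L\supset L_0$ is in the model and $[L:L_0]<q^T$. Then $L\subset\pi^{1-T}L_0$. We have $L_0\cap U_2=\Lambda_2$, and $L_0\cap U_1\subset\pi^{-1}\Lambda_1$ by \eqref{eq:preimage} with $C=\emptyset$. Hence $L\cap U_2\subset\pi^{1-T}\Lambda_2$ and $L\cap U_1\subset\pi^{-T}\Lambda_1$. Since $y+\Phi y\in L$ for all $y\in\pi^{-T}\Lambda_1$, it follows that
\begin{equation}\label{eq:transfer}
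L\cap U_1=\{y\in\pi^{-T}\Lambda_1:\Phi y\in L\}.
\end{equation}
Let $h\le T-1$ be maximal with $\pi^{-h}c\in L$, and put $\tau=\pi^{-h-1}$. By \eqref{eq:transfer}, $\tau g\in L$.

Fix a clause $j$. By the first statement, some $y\in L\cap U_1$ has $\pr_{J_1}y=\tau t_j$. This vector has the form $\sum\lambda_ou_o$ with $\sum_i\lambda_{(j,i)}=\tau$. So the clause has an occurrence $o_j$ with $|\lambda_{o_j}|\ge|\tau|$. Since $\Phi y$ lies in the box $L\cap U_2$, we get $\tau b_{e,o_j}\in L$ for every conflict $e\ni o_j$.

As the formula is unsatisfiable, two of the $o_j$ form a conflict $e$. Then $\Phi(\tau w_e)\in L$, so $\tau w_e\in L$. By the first statement, some $y\in L\cap U_1$ has $\pr_{J_1}y=\tau a$. The vector $y-\tau a$ is a combination of the $u_o$, so the $c$-coordinate of $\Phi y$ is $\tau$. The second statement now gives $\tau c\in L$, contrary to the choice of $h$. Therefore $\delta\ge T$.
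\end{proof}

\subsection{Contractibility}

Call an index \emph{tested} if it lies in $J$ for some $(J\mid I)\in\Scal$. Call a tested index $j$ \emph{free} if one of the following holds:
\begin{enumerate}
\item[(a)] $j\notin I$ for every $(J\mid I)\in\Scal$;
\item[(b)] $j\in I\cup J$ for every $(J\mid I)\in\Scal$.
\end{enumerate}
A tested index that is not free plays three different roles, and so needs three statements. Theorem \ref{thm:three}(i) is therefore a special case of the next lemma. The homotopies in its proof are a version of Quillen's order homotopies \cite{Qui78}.

\begin{lemma}
If every tested index is free, then $\Bcal(\Scal)$ is contractible.
\end{lemma}

\begin{proof}
By Whitehead's theorem, it suffices to show that the inclusion of each finite subcomplex $F$ is null-homotopic. Represent the vertices of $F$ by lattices normalized with $\fa(L)=\pr_1(L)$. Call a map $f$ from these lattices to $\Mcal(\Scal)$ \emph{admissible} if $f(L)\subset f(L')\subset\pi^{-1}f(L)$ for every edge $L\subset L'$ of $F$. An admissible map induces a simplicial map $F\to\Bcal(\Scal)$, and the identity is admissible by Lemma \ref{lem:chain}.

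Let $f$ be admissible and let $j$ be a tested index. For $t\in\Z$ put
\[
f_t(L)=f(L)+\pi^{-t}\Ocal e_j\ \text{ in case (a)},\qquad f_t(L)=\{x\in f(L):x_j\in\pi^{-t}\Ocal\}\ \text{ otherwise}.
\]
For each statement, this operation either leaves $\rho_{J|I}$ unchanged or changes only the $j$-th factor of that box. So $f_t$ takes values in the model, and it is admissible. For a simplex $L_0\subset\dots\subset L_m$ of $F$ and $0\le i\le m$ we have
\[
f_t(L_0)\subset\dots\subset f_t(L_i)\subset f_{t+1}(L_i)\subset\dots\subset f_{t+1}(L_m)\subset\pi^{-1}f_t(L_0).
\]
These chains define a simplicial map on the standard triangulation of $F\times[0,1]$. Hence all the maps $f_t$ are homotopic.

For $t$ far enough in one direction, $f_t=f$. For $t$ far enough in the other, every $f_t(L)$ is the direct sum of $\pi^{-t}\Ocal e_j$ and a lattice in the remaining coordinates. Later operations on other indices preserve this splitting. We may thus split off all tested coordinates in turn. A lattice in which they are all split off lies in the model, whatever its other summand. So we may go on to split off the untested coordinates by the first operation. The resulting map is constant.
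\end{proof}

\subsection{A sphere from three statements}

The cycle below is modeled on the octahedra in a horocyclic product of three trees \cite{BNW08}.

\begin{proof}[Proof of Theorem \ref{thm:three}(ii)]
Write $x=(x^1,x^2,x^3)$ with $x^s\in K^2$ and $s\in\Z/3$. The statements say that the lattices $\rho_s(L)=\{x^s:x\in L,\ x^{s+1}=0\}$ are boxes. Let $\pi^{\nu_s}\Ocal$ be the first factor of $\rho_s(L)$. Normalize by $\nu_3=0$, and put $\nu(L)=(\nu_1,\nu_2)$. The boxes
\[
N_1=\Ocal^2\oplus\Ocal^2\oplus\Ocal^2,\qquad N_2=\pi\Ocal^2\oplus\Ocal^2\oplus\Ocal^2,\qquad N_3=\pi\Ocal^2\oplus\pi\Ocal^2\oplus\Ocal^2
\]
form a triangle, and $\nu$ takes the values $(0,0)$, $(1,0)$, $(1,1)$ on them.

\emph{A cycle.} Let $E=\left[\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\right]$, so that $E^2=0$, and define
\[
n_1(x)=(0,0,\pi^{-1}Ex^1),\qquad n_2(x)=(Ex^2,0,0),\qquad n_3(x)=(0,Ex^3,0).
\]
All products $n_sn_t$ vanish, so the maps $g_s=1+n_s$ are invertible and commute. Moreover $g_sN_t=N_t$ for $t\ne s$. The map $g_s$ changes only block $s-1$, by an amount that depends only on block $s$. It follows that $\rho_t(g_sN_s)=\rho_t(N_s)$ for all $t$, and so $g_sN_s$ is in the model. Applying the eight products of distinct $g_s$ to our triangle gives an octahedral $2$-cycle in $\Bcal(\Scal)$. Its pairs of opposite vertices are $\{N_s,g_sN_s\}$.

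\emph{A cocycle.} Let $L$ be a normalized lattice in the model with $\nu(L)=\nu(N_s)$. Choose $x\in L$ with $x^{s+1}=0$ and $x^s=(\pi^{\nu_s},0)$. Say that $L$ has \emph{type} $s$ if the first entry of $x^{s-1}$ is not in $\pi^{\nu_{s-1}}\Ocal$. This does not depend on $x$, because two choices of $x^{s-1}$ differ by an element of $\rho_{s-1}(L)$. The lattice $g_sN_s$ has type $s$, and $N_s$ does not. If two adjacent vertices have the same value of $\nu$, then they are nested by Lemma \ref{lem:chain}, and the same $x$ serves for both. So if one has type $s$, the other does too.

Let $\omega$ be the alternating $2$-cochain with value $1$ on the triangles $(L_1,L_2,L_3)$ in which each $L_s$ has type $s$, and value $0$ on triangles that do not carry all three types. Consider a tetrahedron with such a face and fourth vertex $L'$. By Lemma \ref{lem:chain}, the values of $\nu$ on its vertices form a chain in $\Z^2$ whose ends differ by at most $1$ in each coordinate. The chain $(0,0),(1,0),(1,1)$ is maximal with this property. Hence $\nu(L')=\nu(L_s)$ for some $s$, and $L'$ has type $s$. Exactly two faces of the tetrahedron then contribute to the coboundary of $\omega$, and they cancel.

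So $\omega$ is a cocycle. It is nonzero on exactly one face of the octahedron, which is therefore not a boundary.
\end{proof}

\section{Models with four statements}\label{sec:four}

We now prove Theorem \ref{thm:four}. Our variables are linear functions of a signal $z$ and a noisy copy $z'$ of it. Three statements, arranged cyclically as in Theorem \ref{thm:three}(ii), bound the noise by a small multiple of the conditional size of the signal. The fourth forces the signal to have roughly that size or more in every direction. Together they prevent the noise from ever catching up with the signal. Further coordinates then force the signal to select a nonempty face of $\Delta$.

\subsection{The model}

Let $[n]$ be the vertex set of $\Delta$, and read the index $s$ modulo $3$. Let $A=A_1\sqcup A_2\sqcup A_3$ be the set of symbols
\begin{align*}
A_1&=\{c_1,g_1,o\}\cup\{v_i:i\in[n]\}\cup\{w_\sigma:\sigma\in\Ncal\},\\
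A_2&=\{c_2,g_2\}\cup\{b_i:i\in[n]\},\\
A_3&=\{c_3,g_3\}\cup\{t_{\sigma i}:\sigma\in\Ncal,\ i\in\sigma\}.
\end{align*}
Let $W=K^A$, with basis $(e_a)$. Let $P_s\subset W$ be the span of the $e_a$ with $a\in A_s$, and write $z_s$ for the component of $z\in W$ in $P_s$. Call the symbols $g_s$, $w_\sigma$, $t_{\sigma i}$ \emph{mixed}, and the others \emph{pure}. Define $\Psi:W\to W$ by
\[
(\Psi z)_{g_s}=z_{c_{s+1}},\qquad(\Psi z)_{w_\sigma}=z_{c_2},\qquad(\Psi z)_{t_{\sigma i}}=z_{w_\sigma}+z_{v_i},\qquad(\Psi z)_a=0\ \text{ for pure }a.
\]
Then $\Psi P_{s+1}\subset P_s$ and $\Psi^3=0$. In particular, $1+\Psi$ is an isometry of $W$.

Next put
\[
u_1=e_{c_1}+e_o+\pi\sum_ie_{v_i},\qquad u_2=e_{c_2}+\sum_ie_{b_i},\qquad u_3=e_{c_3}.
\]
The \emph{generators} of $P_s$ are the vectors $\gamma_a$ ($a\in A_s$) and $\gamma'_a$ ($a\in A_{s+1}$) given by
\[
\gamma_a=\begin{cases}u_s&\text{if }a=c_s,\\ u_s+\pi e_a&\text{if }a=o\text{ or }a=w_\sigma,\\ u_s+e_a&\text{otherwise,}\end{cases}
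\qquad
\gamma'_a=\begin{cases}u_1+e_o+e_{v_i}&\text{if }a=b_i,\\ u_s&\text{otherwise.}\end{cases}
\]
The $\gamma_a$ with $a\in A_s$ form a basis of $P_s$. Every generator of $P_s$ is integral and has $c_s$-coordinate $1$. For mixed $a$, the only generator with a nonzero $a$-coordinate is $\gamma_a$.

Our sample space is $W\oplus W$, of dimension $d=2|A|$. For a point $x=(z,z')$, call $\eta(x)=z'-z$ its \emph{noise}. Put $\eps=\pi^5$. The $d$ variables are the linear forms $X'_a=z'_a$ and $X_a$, for $a\in A$, where the $X_a$ are defined by
\begin{equation}\label{eq:G}
G_s(x):=z_s+\Psi z'_{s+1}=\sum_{a\in A_s}X_a\gamma_a+\eps^{-1}\sum_{a\in A_{s+1}}X'_a\gamma'_a .
\end{equation}
They form a coordinate system, which identifies $W\oplus W$ with $K^d$. Put
\[
J_s=\{X_a:a\in A_s\}\cup\{X'_a:a\in A_{s+1}\},\qquad J_0=\{X_a:a\text{ mixed}\}\cup\{X'_a:a\text{ pure}\},
\]
where $s=1,2,3$ and $J_0$ is a separate symbol. The four statements are
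\[
\Scal=\{(J_1\mid J_2),\ (J_2\mid J_3),\ (J_3\mid J_1),\ (J_0\mid\emptyset)\}.
\]

Let us unpack them. The variables on which we condition in the $s$-th statement vanish exactly on
\[
V_s=\{x: z_{s+1}=0,\ z'_{s+2}=0\}.
\]
For $L\in\Mcal(\Scal)$, the projection of $L\cap V_s$ to $J_s$ is a box. Denote its factor at $X_a$ by $\fa_a$, and its factor at $X'_a$ by $\eps\fa'_a$. By \eqref{eq:G},
\begin{equation}\label{eq:membrane}
G_s(L\cap V_s)=\sum_{a\in A_s}\fa_a\gamma_a+\sum_{a\in A_{s+1}}\fa'_a\gamma'_a .
\end{equation}
In the terminology of Keel and Tevelev \cite{KT06}, this lattice lies in the membrane spanned by the generators.

For the last statement, define $\xi(x)\in W$ by $\xi_a=z_a+(\Psi z')_a$ for mixed $a$, and $\xi_a=z'_a$ for pure $a$. Up to nonzero scalars, the $\xi_a$ are the variables in $J_0$. So $\xi(L)$ is a box $\prod_a\fb_a$. Put $\zeta=(1+\Psi)^{-1}\xi$ and
\[
N(L)=\zeta(L)=\{z\in W:((1+\Psi)z)_a\in\fb_a\text{ for all }a\}.
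\]
We normalize lattices by $\fb_{g_1}=\Ocal$.

We have $\norm{\xi(x)-(1+\Psi)z}\le\norm{\eta(x)}$ for every $x$. On $V_s$ we also have $G_s(x)=z_s+\Psi\eta_{s+1}$ and $z=z_s-\eta_{s+2}$. Therefore
\begin{equation}\label{eq:close}
\norm{\zeta(x)-z}\le\norm{\eta(x)}\ \text{ for all }x,\qquad\norm{G_s(x)-\zeta(x)}\le\norm{\eta(x)}\ \text{ for }x\in V_s .
\end{equation}

\subsection{The noise stays small}

\begin{definition}
A normalized lattice $L\in\Mcal(\Scal)$, with $N=N(L)$, is \emph{anchored} if
\begin{enumerate}
\item[(A1)] $\pi\Ocal^A\subset N$, and $N\cap P_s\subset\Ocal^A$ for each $s$;
\item[(A2)] $\norm{\eta(x)}\le q^{-5}\max(1,q\norm{\zeta(x)})$ for all $x\in L$.
\end{enumerate}
It is \emph{weakly anchored} if
\begin{enumerate}
\item[(W1)] $\pi^2\Ocal^A\subset N$, and $N\cap P_s\subset\pi^{-1}\Ocal^A$ for each $s$;
\item[(W2)] $\norm{\eta(x)}\le q^{-4}\max(1,\norm{\zeta(x)})$ for all $x\in L$.
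\end{enumerate}
\end{definition}

If $L$ is anchored, then every normalized $L'\in\Mcal(\Scal)$ with $\pi L\subset L'\subset\pi^{-1}L$ is weakly anchored. This applies to $L$ itself and, by Lemma \ref{lem:chain}, to its neighbors in $\Bcal(\Scal)$. We will show that these neighbors are in fact anchored. The first step is to move vectors of $L$ into $V_s$ at little cost.

\begin{lemma}\label{lem:correct}
Let $L$ be weakly anchored. Let $x\in L$ satisfy $\zeta(x)\in P_s$ and $\norm{\eta(x)}\le q^{-3}$. Then there is $y\in L$ with $x-y\in V_s$, $\norm{\zeta(y)}\le q^{-3}$ and $\norm{\eta(y)}\le q^{-5}$.
\end{lemma}

\begin{proof}
By (W1), each $\pi^2e_a$ has a preimage in $L$ under $\zeta$, and by (W2) this preimage has noise at most $q^{-4}$. Extend these choices to a linear map $\theta:W\to K^d$. Then
\[
\zeta\theta=\mathrm{id},\qquad\theta(\pi^2\Ocal^A)\subset L,\qquad\norm{\eta(\theta w)}\le q^{-2}\norm{w}\ \text{ for }w\in W.
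\]
Define the linear map $\Pi(z,z')=z_s+z_{s+1}+z'_{s+2}$, so that $V_s=\Pi^{-1}(P_s)$. By \eqref{eq:close}, $\Pi$ and $\zeta$ differ at each point by at most the norm of its noise. Hence $\norm{\Pi\theta w-w}\le q^{-2}\norm w$, and $\Pi\theta$ is a bijective isometry of $W$.

Let $w_0$ be the component of $\Pi(x)$ in $P_{s+1}\oplus P_{s+2}$. Since $\zeta(x)\in P_s$, we have $\norm{w_0}\le q^{-3}$. The vector $y=\theta\big((\Pi\theta)^{-1}w_0\big)$ has the required properties.
\end{proof}

The next lemma shows that small noise has no effect at all on the lattices \eqref{eq:membrane}.

\begin{lemma}\label{lem:section}
If $L$ is weakly anchored, then $G_s(L\cap V_s)=N(L)\cap P_s$ for each $s$.
\end{lemma}

\begin{proof}
Write $N=N(L)$. Let $x\in L\cap V_s$ have $\norm{\zeta(x)}\le q^2$. By (W2) and \eqref{eq:close}, $G_s(x)-\zeta(x)\in\pi^2\Ocal^A\subset N$. Hence $G_s(x)\in N\cap P_s\subset\pi^{-1}\Ocal^A$, and so $\norm{\zeta(x)}\le q$. Thus no vector of $L\cap V_s$ has $\norm{\zeta(x)}=q^2$. By scaling, none has a larger value either. This proves $G_s(L\cap V_s)\subset N\cap P_s$.

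Conversely, let $w\in N\cap P_s$, and choose $x\in L$ with $\zeta(x)=w$. Then $\norm{\eta(x)}\le q^{-3}$ by (W1) and (W2). With $y$ as in Lemma \ref{lem:correct}, \eqref{eq:close} gives
\[
G_s(x-y)-w\in\pi^3\Ocal^A\cap P_s\subset\pi(N\cap P_s).
\]
Nakayama's lemma finishes the proof.
\end{proof}

\begin{lemma}\label{lem:ties}
Let $L$ be weakly anchored, and let $N=N(L)$.
\begin{enumerate}
\item[(i)] All the ideals $\fa_a,\fa'_a$ are contained in $\Ocal$. Moreover $\fb_{g_s}=\Ocal$ and $u_s\in N$ for each $s$.
\item[(ii)] We have $\fb_a\supset\pi\Ocal$ for all $a$, and $\fb_a\supset\Ocal$ for $a=c_s,\,o,\,w_\sigma$. Condition (A1) holds.
\item[(iii)] If $x\in L$ and $\zeta(x)=0$, then $\norm{\eta(x)}\le q^{-5}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\fc_s$ be the ideal of $c_s$-coordinates of vectors in $N\cap P_s$. By Lemma \ref{lem:section} and \eqref{eq:membrane}, it is the sum of the ideals $\fa_a$ ($a\in A_s$) and $\fa'_a$ ($a\in A_{s+1}$). For $z\in P_{s+1}$ we have $((1+\Psi)z)_{g_s}=z_{c_{s+1}}$, so $\fc_{s+1}\subset\fb_{g_s}$. Since $\Psi e_{g_s}=0$, we have $\fb_{g_s}e_{g_s}\subset N\cap P_s$. Comparing $g_s$-coordinates in \eqref{eq:membrane} gives $\fb_{g_s}\subset\fa_{g_s}$. Altogether,
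\[
\fc_{s+1}\subset\fb_{g_s}\subset\fa_{g_s}\subset\fc_s\qquad\text{for all }s\in\Z/3 .
\]
So all these ideals are equal to $\fb_{g_1}=\Ocal$. In particular $\gamma_{g_s}$ and $e_{g_s}$ lie in $N$, and so does their difference $u_s$.

(ii) The box $\prod\fb_a$ contains
\[
(1+\Psi)(u_1+u_2+u_3)=\sum_s(e_{c_s}+e_{g_s})+e_o+\sum_ie_{b_i}+\sum_\sigma e_{w_\sigma}+\pi\sum_ie_{v_i}+\pi\sum_{\sigma,i}e_{t_{\sigma i}} .
\]
This gives the bounds on the $\fb_a$, and hence $\pi\Ocal^A\subset N$. The inclusion $N\cap P_s\subset\Ocal^A$ follows from (i), because the generators are integral.

(iii) By (W2), Lemma \ref{lem:correct} applies to $x$ for every $s$. As $x-y\in L\cap V_s$, the coordinates of $\eta_{s+1}(x-y)$ are the values $X'_a(x-y)\in\eps\fa'_a$ with $a\in A_{s+1}$. They have absolute value at most $q^{-5}$ by (i). Since $\norm{\eta(y)}\le q^{-5}$, we get $\norm{\eta_{s+1}(x)}\le q^{-5}$ for every $s$.
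\end{proof}

\begin{lemma}\label{lem:closed}
The anchored lattices span a union $\Ccal$ of connected components of $\Bcal(\Scal)$. None of them is a box.
\end{lemma}

\begin{proof}
Let $L$ be anchored, and let $L'$ be a normalized neighbor in the model. Then $L'$ is weakly anchored, so it satisfies (A1) by Lemma \ref{lem:ties}(ii). If $L'\subset L$, it inherits (A2). Otherwise $L\subset L'$, and we take $x\in L'$. If $\norm{\zeta(x)}\ge1$, the inequality in (A2) is the one in (W2). If $\norm{\zeta(x)}\le q^{-1}$, then (A1) for $L$ provides $x_0\in L$ with $\zeta(x_0)=\zeta(x)$. We have $\norm{\eta(x_0)}\le q^{-5}$ by (A2) for $L$, and $\norm{\eta(x-x_0)}\le q^{-5}$ by Lemma \ref{lem:ties}(iii) for $L'$. So $L'$ is anchored.

If an anchored $L$ were a box in the variables $X_a,X'_a$, then $X'_{c_2}$ would take the same values on $L$ as on $L\cap V_1$. This would give $\fb_{c_2}=\eps\fa'_{c_2}$, contradicting Lemma \ref{lem:ties}.
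\end{proof}

\subsection{The retraction}

For an anchored lattice $L$, define
\[
S(L)=\{i\in[n]:e_{v_i}\in N(L)\}.
\]

\begin{lemma}\label{lem:face}
The set $S(L)$ is a nonempty face of $\Delta$.
\end{lemma}

\begin{proof}
Write $N=N(L)$. By Lemma \ref{lem:section}, $N\cap P_1$ is given by \eqref{eq:membrane}. Since $\Psi e_o=0$ and $\fb_o\supset\Ocal$, we have $e_o\in N\cap P_1$. The linear form $z_o-z_{c_1}$ takes the value $1$ on $e_o$. On the generators of $P_1$, it takes the value $1$ at each $\gamma'_{b_i}$, the value $\pi$ at $\gamma_o$, and $0$ at all others. As $\fa_o\subset\Ocal$, some $\fa'_{b_i}$ must equal $\Ocal$. For this $i$ we get $e_{v_i}=\gamma'_{b_i}-u_1-e_o\in N$. So $S(L)\neq\emptyset$.

Suppose that $S(L)$ contains some $\sigma\in\Ncal$. For $i\in\sigma$, the vector $(1+\Psi)e_{v_i}$ has $t_{\sigma i}$-coordinate $1$, so $\fb_{t_{\sigma i}}\supset\Ocal$. Also $\fb_{w_\sigma}\supset\Ocal$. Since $(1+\Psi)e_{w_\sigma}=e_{w_\sigma}+\sum_{i\in\sigma}e_{t_{\sigma i}}$, it follows that $e_{w_\sigma}\in N\cap P_1$. But by \eqref{eq:membrane}, the $w_\sigma$-coordinates of $N\cap P_1$ lie in $\pi\fa_{w_\sigma}\subset\pi\Ocal$. This is a contradiction.
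\end{proof}

It remains to realize every face, in a way that respects inclusions.

\begin{lemma}\label{lem:realize}
For each nonempty face $S$ of $\Delta$ there is an anchored lattice $L(S)$ with $S(L(S))=S$. These lattices satisfy $L(S)\subset L(S')\subset\pi^{-1}L(S)$ whenever $S\subset S'$.
\end{lemma}

\begin{proof}
In this proof we write points in the coordinates $(z,\eta)$. For $a\in A$ put
\[
f_a=(\gamma_a,\,0),\qquad f'_a=(\gamma'_a-\eps\Psi e_a,\ \eps e_a).
\]
The vectors $f_a$ ($a\in A_s$) and $f'_a$ ($a\in A_{s+1}$) form a basis of $D_s=\{z\in P_s,\ \eta\in P_{s+1}\}$. We have $K^d=D_1\oplus D_2\oplus D_3$ and $D_s\subset V_s$. By \eqref{eq:G}, among the variables in $J_s$, only $X_a=1$ is nonzero at $f_a$, and only $X'_a=\eps$ is nonzero at $f'_a$.

For $i\notin S$, let the ideals $\fa^S_{v_i}$, $\fa'^S_{b_i}$ and $\fa^S_{t_{\sigma i}}$ be $\pi\Ocal$. Let all the other ideals $\fa^S_a$ and $\fa'^S_a$ be $\Ocal$. Put $k_\sigma=e_{w_\sigma}-\sum_{i\in\sigma}e_{t_{\sigma i}}$, and define
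\[
\Lambda(S)=\bigoplus_{a\in A}\big(\fa^S_af_a\oplus\fa'^S_af'_a\big),\qquad L(S)=\Lambda(S)+\sum_{\sigma\in\Ncal}\Ocal\,(k_\sigma,0).
\]
The inclusions for $S\subset S'$ are immediate, and $\eta(L(S))\subset\eps\Ocal^A$.

\emph{The three cyclic statements.} On $V_s$, the variables in $J_s$ depend only on $z_s$ and $z'_{s+1}=\eta_{s+1}$, that is, on the component in $D_s$. So the projection of $\Lambda(S)\cap V_s$ to $J_s$ is the box with factors $\fa^S_a$ and $\eps\fa'^S_a$. It suffices to show that $L(S)\cap V_s\subset\Lambda(S)$.

Let $x=x_0+\sum\kappa_\sigma(k_\sigma,0)$ lie in $V_s$, with $x_0\in\Lambda(S)$ and $\kappa_\sigma\in\Ocal$. Given $\sigma$, choose $i\in\sigma\setminus S$; this is possible because $S$ is a face. At $x_0$, both $z_{w_\sigma}$ and $z_{t_{\sigma i}}$ lie in $\pi\Ocal$. At $x$, we have $z_3=-\eta_3$, $z_3=0$ or $z_1=0$, according as $s=1$, $2$ or $3$. In each case $\kappa_\sigma\in\pi\Ocal$. Finally,
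\[
\pi(k_\sigma,0)=(f_{w_\sigma}-f_{c_1})-\pi\sum_{j\in\sigma}(f_{t_{\sigma j}}-f_{c_3})\in\Lambda(S),
\]
so $x\in\Lambda(S)$.

\emph{The last statement.} Let
\[
N_S=\{z\in\Ocal^A:\ z_{v_i}\in\pi\Ocal\text{ and }z_{t_{\sigma i}}+z_{w_\sigma}\in\pi\Ocal\text{ for all }i\notin S\text{ and }\sigma\ni i\}.
\]
Then $\pi\Ocal^A\subset N_S\subset\Ocal^A$. The lattice $(1+\Psi)N_S$ is the box with factor $\pi\Ocal$ at $v_i$ and $t_{\sigma i}$ for $i\notin S$, and factor $\Ocal$ elsewhere.

We claim that $N_S$ is generated by the $k_\sigma$ and the modules $\fa^S_a\gamma_a$ and $\fa'^S_a\gamma'_a$. All of these lie in $N_S$. Their span contains each $u_s$, and therefore the vectors
\[
e_{g_s},\quad e_{b_i},\quad\pi e_{w_\sigma},\quad\pi e_{v_i},\quad\pi e_{t_{\sigma i}},\qquad\text{as well as }e_{v_i},\ e_{t_{\sigma i}}\text{ for }i\in S .
\]
Since $S$ is nonempty, it contains $e_o=\gamma'_{b_i}-\gamma_{v_i}$ for some $i\in S$, and then also each $e_{c_s}$. For $z\in N_S$, the vector $z-\sum_\sigma z_{w_\sigma}k_\sigma$ is an integral combination of the vectors just listed. This proves the claim.

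By \eqref{eq:close}, $\zeta$ sends the generators of $L(S)$ to these generators of $N_S$, up to errors in $\eps\Ocal^A\subset\pi N_S$. By Nakayama's lemma, $\zeta(L(S))=N_S$. So $\xi(L(S))$ is a box, and $L(S)$ is a normalized lattice in the model. Conditions (A1) and (A2) hold because $\pi\Ocal^A\subset N_S\subset\Ocal^A$ and $\eta(L(S))\subset\eps\Ocal^A$. The definition of $N_S$ shows that $S(L(S))=S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
The vertices of $\sd\Delta$ are the nonempty faces of $\Delta$, and its simplices are the chains of faces. The set $S(L)$ is monotone in $L$. So by Lemmas \ref{lem:chain} and \ref{lem:face}, the rule $L\mapsto S(L)$ defines a simplicial map $\Ccal\to\sd\Delta$. By Lemma \ref{lem:closed}, we can extend it to $\Bcal(\Scal)$ by sending all other components to one vertex. By Lemma \ref{lem:realize}, the rule $S\mapsto L(S)$ defines a simplicial map $\sd\Delta\to\Ccal$, and the composite is the identity of $\sd\Delta$. This proves (i).

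By Lemma \ref{lem:closed}, $\Ccal$ contains no box. Multiplying the variable $X_{g_2}$ by $\pi^j$ is an automorphism of $\Bcal(\Scal)$. By Lemma \ref{lem:ties}(i), it carries $\Ccal$ to a nonempty union of components on which $\fb_{g_2}=\pi^j\fb_{g_1}$. These unions are pairwise disjoint as $j$ ranges over $\Z$. This proves (ii).
\end{proof}

\begin{example}
If $\Delta$ is a point, we obtain a disconnected model on $18$ variables. If $\Delta$ is the six-vertex triangulation of the real projective plane, its minimal non-faces are ten triples. We obtain a model on $118$ variables whose first homology group has a direct summand $\Z/2$.
\end{example}

\section{Summary and open questions}\label{sec:open}

We have found the exact number of statements at which two properties are lost. Unless $\mathrm{P}=\mathrm{NP}$, polynomial-time fitting over $\Q_p$ is lost at two statements. Contractibility is lost at three. For connectedness and for universality our bounds differ by one: neither disconnected models nor arbitrary retracts occur with two statements, and both occur with four.

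\begin{problem}
Is every model defined by three statements connected? Is it simply connected? Can its homology have torsion?
\end{problem}

The components in Section \ref{sec:four} are larger than $\sd\Delta$, since a face does not determine the correlations between signal and noise. We have not computed their homotopy types.

\begin{problem}
Is every finite connected simplicial complex homotopy equivalent to a connected component of some $\Bcal(\Scal)$?
\end{problem}

\end{document}
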